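\documentclass[10pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Law}{\mathcal L}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\Binit}{B_{\mathrm{init}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\title{Convergence of Higher-Order Diffusion Samplers:\\ From Three Error Analyses to One Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the 2-Wasserstein convergence theorem of Pfarr, Timofte and Werner for iterative-wise general strong schemes in generative diffusion models. It covers every strong order and both the general and the dissipative case, under the original assumptions and on the full range of step sizes. The idea is to expand the It\^o--Taylor coefficients of the \emph{learned} equation along the \emph{true} reverse process. The score error then becomes one more term of the local defect, the initialization error becomes an initial value, and the only moments needed are those of the forward process. One recursion bounds the whole error, without any intermediate process or scheme. If the constants are tracked step by step, the same recursion gives a bound that is uniform in the terminal time.
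\end{abstract}

\section{Introduction}

A generative diffusion model produces samples by integrating a reverse-time stochastic differential equation (SDE) whose drift has been learned from data \cite{song}. Each step costs at least one network evaluation, which makes integrators of high order attractive. Pfarr, Timofte and Werner \cite{PTW} proved that a large class of schemes of strong order $\gamma$ keeps this order in an end-to-end Wasserstein bound. The constants are exponential in a polynomial of the terminal time $T$ in general, and polynomial in $T$ if the learned drift is dissipative. We show that both statements follow from one elementary inequality.

\subsection{Background}

The forward process of a diffusion model adds noise to a sample of the data distribution $p_0$. Let $p_\tau$ denote its law, or density, at time $\tau$. Its time reversal solves an SDE whose drift contains the score $s(\tau,x)=\nabla\log p_\tau(x)$ \cite{anderson,HP}. A sampler departs from this SDE in three ways:
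\begin{itemize}
\item[(i)] it starts from a Gaussian law in place of $p_T$ (\emph{initialization error}),
\item[(ii)] it evaluates a network $s_\theta$ in place of $s$ (\emph{score-matching error}), and
\item[(iii)] it takes steps of positive length $h$ (\emph{discretization error}).
\end{itemize}
An end-to-end bound controls the distance between $p_0$ and the law of the output when all three are present.

\subsection{Related Works}

\paragraph{SDE-based samplers.}
The proof in \cite{PTW} removes the errors one at a time. Three objects are placed between the true reverse process and the sampler: the true equation with a Gaussian start, the learned equation with a Gaussian start, and the It\^o--Taylor scheme of the latter. The score bound has to be transferred to the first of these, and the moments of the second have to be estimated. This takes four Gronwall arguments, each revisited under dissipativity, and thirteen lemmas in total. A revision \cite{PTWrev} keeps these objects and the transfer step. By tracking constants step by step, it removes $T$ from the discretization and score terms in the dissipative case.

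\paragraph{Score-matching assumptions.}
Training controls $s-s_\theta$ under the forward marginals. For this reason Beyler and Bach \cite{BB} couple the sampler directly to the true reverse process, measure the score error there, and propagate errors through the learned drift; see also \cite{steph}. We take this coupling from them. They treat Euler-type schemes and Heun's method for the probability flow ODE, and obtain the local error from regularity estimates for the true score. In the setting of \cite{PTW} the true score is only assumed Lipschitz, so it cannot be expanded to higher order. Propagating the initialization error through the learned dynamics is also mentioned in \cite[Appendix B]{PTW}, as a different choice of intermediate process.

\paragraph{Local error analysis.}
Deducing a global mean-square bound from separate bounds on the conditional mean and the size of the local error is Milstein's idea \cite[Section 1.1]{MT}. Long-time versions appear in \cite{LWME,LZT,SZ} and \cite[Theorem 1.1]{AC}. As in \cite{BIK,SZ}, we evaluate the local error on the exact solution, which avoids moment bounds for the scheme. Our norm \eqref{eq:norm} is a one-step form of the residual norms in \cite{BIK,AK}. Applying a theorem of this kind to the learned equation would handle only error (iii), and its hypotheses would still require an expansion and a moment estimate. We do not invoke any of these theorems.

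\subsection{Our Contribution}

We reprove Theorems 2.1 and 2.2 of \cite{PTW}. The step that shortens the proof is Lemma~\ref{lem:expansion}. The true reverse process solves the learned equation up to an additional drift $r_t$ of size $\mathcal O(\varepsilon)$, where $\varepsilon$ is the score accuracy. We run the usual derivation of the It\^o--Taylor expansion \cite[Chapter 5]{KP} on this process, keeping the learned coefficient functions $f_\alpha$. The only new terms are iterated integrals of $Df_\alpha\,r_t$. They are small because the $f_\alpha$ are Lipschitz, and $r_t$ is never differentiated.

The three intermediate objects, the transfer of the score bound and the moment estimate for the learned equation are then unnecessary. What remains is three short lemmas and one discrete Gronwall argument. The two theorems correspond to two choices of its parameters. Beyond the existence of the processes and of an optimal coupling, the only stochastic calculus we use is It\^o's formula and the mean and variance of an It\^o integral.

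\subsection{Notation and Problem Setup}

\subsubsection{Problem Setup}

We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\E|Z|^2)^{1/2}$. The forward process in $\R^d$ is
\[
\mathrm dx_\tau=-f(\tau)x_\tau\dd\tau+g(\tau)\dd W_\tau,\qquad x_0\sim p_0,
\]
with scalar functions $f,g$ on $[0,\infty)$. Given $x_0$, the law of $x_\tau$ is $\mathcal N(\Phi_\tau x_0,\sigma_\tau^2I_d)$, where
\begin{equation}\label{eq:forward}
\Phi_\tau=e^{-\int_0^\tau f(v)\dd v},\qquad
\sigma_\tau^2=\int_0^\tau e^{-2\int_u^\tau f(v)\dd v}g^2(u)\dd u .
\end{equation}
With $\tau=T-t$, the learned drift is $\mu(t,x)=f(\tau)x+g^2(\tau)s_\theta(\tau,x)$. The true reverse process has $s$ in place of $s_\theta$. We write its equation as
\begin{equation}\label{eq:true}
\mathrm dy_t=\big(\mu(t,y_t)+r_t\big)\dd t+g(\tau)\dd W_t,\qquad
r_t:=g^2(\tau)\,(s-s_\theta)(\tau,y_t),\qquad y_0\sim p_T .
\end{equation}
By time reversal, $y_t\sim p_{T-t}$. Here $W$ is a Wiener process for a filtration $(\F_t)$.

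The grid is $t_k=kh$ for $0\le k\le K$, with $h=T/K$. As in \cite{PTW}, $h\le1$ throughout. We set $\tau_k=T-t_k$ and $\E_k=\E[\,\cdot\mid\F_{t_k}]$. The symbol $\Poly(u)$ stands for a bound $C(1+u)^p$. Here, and in the $\mathcal O$-notation, the constants do not depend on $T$, $h$ or $\varepsilon$.

\subsubsection{It\^o--Taylor Notation}

A multi-index $\alpha$ is a word in the letters $0,1,\dots,d$, of length $l(\alpha)$ and with $n(\alpha)$ zeros. The empty word is $\nu$, and $j\alpha$ and $\alpha j$ denote concatenation with the letter $j$. We call $\alpha\ne\nu$ \emph{deterministic} if $l(\alpha)=n(\alpha)$ and \emph{stochastic} otherwise.

Put $\mathrm dW^{(0)}_t=\mathrm dt$. On a given step $[t_k,t_{k+1}]$, the iterated integrals of a process $u$ are
\[
I_\nu[u]_t=u_t,\qquad I_{\alpha j}[u]_t=\int_{t_k}^tI_\alpha[u]_v\dd W_v^{(j)},\qquad I_\alpha[u]:=I_\alpha[u]_{t_{k+1}} .
\]
The first letter is integrated first, so $I_\alpha[I_{(j)}[u]_\cdot]=I_{j\alpha}[u]$. The coefficient functions of the learned equation are given by $f_\nu(t,x)=x$ and
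\[
f_{0\alpha}=\partial_tf_\alpha+Df_\alpha\,\mu+\tfrac12g^2(\tau)\Delta f_\alpha,\qquad
f_{j\alpha}=g(\tau)\,\partial_{x_j}f_\alpha\quad(1\le j\le d),
\]
where $D$ and $\Delta$ are the spatial Jacobian and Laplacian. Thus $f_{(0)}=\mu$. For $j\ge1$, the function $f_{(j)}$ is $g(\tau)$ times the $j$-th unit vector, and so does not depend on $x$.

Fix an order $\gamma\in\{\frac12,1,\frac32,\dots\}$ and define the finite sets
\[
\A=\big\{\alpha: l(\alpha)+n(\alpha)\le2\gamma\ \text{ or }\ l(\alpha)=n(\alpha)=\gamma+\tfrac12\big\},\qquad
\A'=\A\setminus\{\nu\},\qquad
\B=\{j\alpha\notin\A:\alpha\in\A,\ 0\le j\le d\}.
\]
Deleting the first letter maps $\A'$ into $\A$. Hence
\begin{equation}\label{eq:tree}
(j,\alpha)\mapsto j\alpha\quad\text{is a bijection from }\{0,\dots,d\}\times\A\text{ onto the disjoint union }\A'\cup\B .
\end{equation}
Let $\phi(\alpha)=2l(\alpha)-2$ for deterministic $\alpha$ and $\phi(\alpha)=l(\alpha)+n(\alpha)-1$ for stochastic $\alpha$. Outside $\A$, a stochastic index has $l+n\ge2\gamma+1$ and a deterministic one has $2l\ge2\gamma+2$. Therefore
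\begin{equation}\label{eq:phi}
\phi(\alpha)\ge0\quad\text{for all }\alpha\ne\nu,\qquad \phi(\beta)\ge2\gamma\quad\text{for all }\beta\in\B .
\end{equation}

\begin{defi}\label{def:igss}
An \emph{iterative-wise general strong scheme} (IGSS) of order $\gamma$ starts from an $\F_0$-measurable $\bar y_0\sim\mathcal N(0,\sigma_T^2I_d)$ and satisfies
\[
\bar y_{k+1}=\bar y_k+\sum_{\alpha\in\A'}I_\alpha[g_{\alpha,k}]+R_k^M+R_k^D .
\]
Here $g_{\alpha,k}$ is $\F_{t_k}$-measurable, $R_k^M$ and $R_k^D$ are $\F_{t_{k+1}}$-measurable, $\E_kR_k^M=0$, and
\[
\|g_{\alpha,k}-f_\alpha(t_k,\bar y_k)\|^2\le C_kh^{2\gamma-\phi(\alpha)},\qquad
\|R_k^M\|^2\le C_kh^{2\gamma+1},\qquad
\|R_k^D\|^2\le C_kh^{2\gamma+2}.
\]
\end{defi}

The definition in \cite{PTW} uses two constants $C$ and $C_R$, and its first condition has a maximum over $k$ inside the expectation. Every scheme admitted there satisfies Definition~\ref{def:igss} with $C_k=\max\{C,C_R\}$.

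\section{Assumptions and Main Result}

\subsection{Assumptions and Merit Discussion}

The assumptions and their numbering are those of \cite{PTW}.

\begin{assumption}[existence]\label{a:exist}
We have $\|x_0\|<\infty$. The forward equation has a strong solution, and so do the reverse equations with score $s$ or $s_\theta$ and initial law $p_T$ or $\mathcal N(0,\sigma_T^2I_d)$.
\end{assumption}

\begin{assumption}[initialization]\label{a:init}
If $y^{\mathcal N}$ solves the true reverse equation with initial law $\mathcal N(0,\sigma_T^2I_d)$, then $\sup_{t\le T}\W(\Law(y_t),\Law(y^{\mathcal N}_t))\le\Binit(T)$, where $\Binit(T)\to0$ as $T\to\infty$.
\end{assumption}

\begin{assumption}[score accuracy]\label{a:score}
For all $t\in[0,T]$, we have $\|(s-s_\theta)(T-t,y_t)\|\le\varepsilon$.
\end{assumption}

\begin{assumption}[coefficient functions]\label{a:coeff}
The functions $f_\alpha$, $\alpha\in\A\cup\B$, exist. There is $L\le\Poly(T)$ such that, for all these $\alpha$, all $t\in[0,T]$ and all $x,x'\in\R^d$,
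\[
|f_\alpha(t,x)-f_\alpha(t,x')|\le L|x-x'|,\qquad |f_\alpha(t,x)|^2\le L^2(1+|x|^2).
\]
\end{assumption}

\begin{assumption}[score network]\label{a:net}
For $\tau\in[0,T]$, the map $s_\theta(\tau,\cdot)$ is Lipschitz with constant $\Poly(T)$.
\end{assumption}

\begin{assumption}[true score]\label{a:true}
For $\tau\in[0,T]$, the map $s(\tau,\cdot)$ is Lipschitz with constant $\Poly(T)$.
\end{assumption}

\begin{assumption}[schedule]\label{a:model}
The functions $f,g$ are deterministic, $g$ is bounded on $[0,T]$, $\sigma_T^2\le\Poly(T)$, and $p_T$ approaches $\mathcal N(0,\sigma_T^2I_d)$ as $T$ grows.
\end{assumption}

\begin{assumption}[dissipativity; only where stated]\label{a:diss}
There is $\lambda>0$ such that, for all $t\in[0,T]$ and $x,x'\in\R^d$,
\[
\langle\mu(t,x)-\mu(t,x'),x-x'\rangle\le-\lambda|x-x'|^2 .
\]
\end{assumption}

\begin{description}
\item[On Assumption \ref{a:init}:] We use only the case $t=0$, namely $\W(p_T,\mathcal N(0,\sigma_T^2I_d))\le\Binit(T)\to0$. The process $y^{\mathcal N}$ does not occur in the proof.

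\item[On Assumption \ref{a:coeff}:] Existence is understood in the usual sense that $f_\alpha\in C^{1,2}$ for $\alpha\in\A$, so that It\^o's formula applies. The expansion in \cite{PTW} rests on the same property. We write $L_k$ for the smallest constant with which both inequalities hold for $t\in[t_k,t_{k+1}]$. Looking at $f_\nu$ and at $f_{(1)}(t,0)$ gives
\begin{equation}\label{eq:L}
1\le L_k\le L,\qquad |g(T-t)|\le L_k\quad\text{for }t\in[t_k,t_{k+1}].
\end{equation}

\item[On Assumptions \ref{a:net} and \ref{a:true}:] These serve only to make \eqref{eq:true} well posed. Their constants do not enter our bounds.
\end{description}

\subsection{Main Result}

The proofs are in Appendix~\ref{sec:proof}. The step-size threshold involves a number that depends only on $d$ and $\gamma$,
\begin{equation}\label{eq:c}
c:=\#\A'\sum_{\substack{\alpha\in\A'\\ l(\alpha)+n(\alpha)\ge2}}\frac1{l(\alpha)!}.
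\end{equation}
Since $(0),(1)\in\A'$, we have $c\ge2$.

\begin{thm}[General case; {\cite[Theorem 2.1]{PTW}}]\label{thm:general}
Let Assumptions \ref{a:exist}--\ref{a:model} hold. Every IGSS of order $\gamma$ with $\max_kC_k=\mathcal O(e^{\Poly(T)})$ satisfies
\[
\W(\Law(\bar y_K),p_0)=\mathcal O\big(e^{\Poly(T)}(\Binit(T)+h^\gamma+\varepsilon)\big).
\]
\end{thm}

\begin{thm}[Dissipative case; {\cite[Theorem 2.2]{PTW}}]\label{thm:diss}
Let Assumptions \ref{a:exist}--\ref{a:diss} hold and put $h_*:=\lambda/(4cL^2)$, so that $1/h_*\le\Poly(T)$. For $h\le h_*$, every IGSS of order $\gamma$ with $\max_kC_k\le\Poly(T)$ satisfies
\[
\W(\Law(\bar y_K),p_0)\le e^{-\lambda T/2}\Binit(T)+\Poly(T)\,(h^\gamma+\varepsilon).
\]
In particular, the error is $\mathcal O\big(\Poly(T)(\Binit(T)+h^\gamma+\varepsilon)\big)$.
\end{thm}

\begin{rem}[On the hypotheses]
The growth conditions on $C_k$ are those imposed in \cite{PTW} after the definition of an IGSS. No step sizes are lost either. The threshold there satisfies $h_0\le\lambda/(2\hat C)$ with $\hat C\ge2\hat C_1$. The computation that produces $\hat C_1$ gives $L^2$ times the expression \eqref{eq:c}, with an extra factor $4^{l(\alpha)-n(\alpha)}\ge1$ in each summand. Hence $\hat C_1\ge cL^2$ and $h_0\le h_*$.
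\end{rem}

The dependence on $T$ can be removed by step-wise constants, even if dissipativity fails on a window of fixed length. This observation is due to \cite{PTWrev}. Our recursion gives it in the following form.

\begin{cor}[Step-wise constants]\label{cor:uniform}
Let Assumptions \ref{a:exist}--\ref{a:model} hold, and consider an IGSS of order $\gamma$ with $L_k,C_k\le\Poly(\tau_k)$. Suppose that the inequality of Assumption~\ref{a:diss} holds whenever $T-t\ge\tau_*$, where $\lambda>0$ and $\tau_*\ge0$ do not depend on $T$. Then, for $h\le\min\{1,h_*\}$ and uniformly in $T$,
\[
\W(\Law(\bar y_K),p_0)=\mathcal O\big(e^{-\lambda T/2}\Binit(T)+h^\gamma+\varepsilon\big).
\]
\end{cor}

\begin{rem}[On explicit schemes]
Whether a given sampler is an IGSS is a separate question, which we do not revisit. It is settled in \cite[Section 3]{PTW}, under the conditions stated there, for Euler--Maruyama and the exponential integrator ($\gamma=1$) and for R\"o\ss{}ler's explicit SRA family ($\gamma=\frac32$).
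\end{rem}

\appendix
\section{Proof of Theorems \ref{thm:general} and \ref{thm:diss}}\label{sec:proof}

\subsection{Proof Idea}

We couple $y_0$ optimally to $\bar y_0$, drive $y$ and the scheme by the same Wiener process, and follow $z_k=y_{t_k}-\bar y_k$. Expanding $y$ in the learned coefficients gives $z_{k+1}=z_k+D_k+\xi_k$. The term $D_k$ has size $\mathcal O(h\|z_k\|)$, and the leading part of its conditional mean is $h$ times the difference of the drifts. The defect $\xi_k$ collects everything else. Each of its terms is $\mathcal O(h^\gamma+\varepsilon)$ in a norm that fits the exponents of Definition~\ref{def:igss}. Squaring the identity gives the recursion.

\subsection{Technical Lemmas}

Assumptions \ref{a:exist}--\ref{a:model} are in force from now on.

\paragraph{The coupling.}
Two laws on $\R^d$ with finite second moments have a $\W$-optimal coupling \cite[Theorem 4.1]{villani}. Given one coordinate of a coupling, the other can be realized as a measurable function of it and an independent uniform variable \cite[Theorem 6.10]{kallenberg}. Adjoin to $\F_0$ a uniform variable independent of $\F_T$. Then $W$ remains a Wiener process, and the scheme and its conditional expectations are unchanged. We may thus choose an $\F_0$-measurable $y_0\sim p_T$ that is optimally coupled to $\bar y_0$.

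The drift of \eqref{eq:true} is Lipschitz in space by Assumptions \ref{a:coeff}--\ref{a:true}. Its strong solution is therefore unique and is a non-anticipating functional of the initial value and $W$. Let $y$ be the solution started from our $y_0$. Set $z_k=y_{t_k}-\bar y_k$ and $a_k=\|z_k\|$. Since $y_T\sim p_0$,
\begin{equation}\label{eq:ends}
a_0\le\Binit(T),\qquad \W(\Law(\bar y_K),p_0)\le a_K .
\end{equation}

\paragraph{The moments.}
Let $w(\tau)=\W(p_\tau,\mathcal N(0,\sigma_\tau^2I_d))$. By \eqref{eq:forward}, $w(\tau)\le\Phi_\tau\|x_0\|$, so $w$ is locally bounded. It tends to zero by Assumption~\ref{a:init}, so it is bounded. The triangle inequality for $\W$ and Assumption~\ref{a:model} give $\|x_\tau\|\le w(\tau)+\sqrt d\,\sigma_\tau\le\Poly(\tau)$. As $y_t\sim p_{T-t}$, this means
\begin{equation}\label{eq:moments}
m_k:=\sup_{t_k\le t\le t_{k+1}}\|y_t\|\le\Poly(\tau_k).
\end{equation}

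\paragraph{The norm.}
For a square-integrable random vector $\xi$, put
\begin{equation}\label{eq:norm}
\|\xi\|_{(k)}:=\max\big\{h^{-1}\|\E_k\xi\|,\ h^{-1/2}\|\xi\|\big\}.
\end{equation}
This is a norm. Because $\E_k$ is a contraction and $h\le1$,
\begin{equation}\label{eq:normfacts}
\|\xi\|_{(k)}\le h^{-1}\|\xi\|\quad\text{always},\qquad
\|\xi\|_{(k)}=h^{-1/2}\|\xi\|\quad\text{if }\E_k\xi=0 .
\end{equation}

The first lemma is standard, cf.\ \cite[Section 5.7]{KP}. We include its proof.

\begin{lem}[Iterated integrals]\label{lem:integrals}
Let $u$ be progressively measurable with $\|u_t\|\le U$ on $[t_k,t_{k+1}]$. Let $\alpha\ne\nu$, $l=l(\alpha)$ and $n=n(\alpha)$. Then $\E_kI_\alpha[u]=0$ if $\alpha$ is stochastic, and in all cases
\[
\|I_\alpha[u]\|^2\le\frac{h^{l+n}}{l!}\,U^2,\qquad \|I_\alpha[u]\|_{(k)}\le h^{\phi(\alpha)/2}\,U .
\]
\end{lem}

\begin{proof}
We show $\|I_\alpha[u]_{t_k+t}\|^2\le t^{l+n}U^2/l!$ for $0\le t\le h$ by induction on $l$. The case $\alpha=\nu$ is the hypothesis. If the last letter of $\alpha$ is nonzero, use It\^o's isometry. If it is zero, so that $n\ge1$, use the Cauchy--Schwarz inequality. The resulting bounds are, respectively,
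\[
\frac{U^2}{(l-1)!}\int_0^tv^{l+n-1}\dd v
\qquad\text{and}\qquad
\frac{t\,U^2}{(l-1)!}\int_0^tv^{l+n-2}\dd v ,
\]
and both are at most $t^{l+n}U^2/l!$. An It\^o integral from $t_k$ with square-integrable integrand is centered given $\F_{t_k}$, and further time integrations preserve this by Fubini's theorem. This proves the claim for stochastic $\alpha$. The last bound now follows from \eqref{eq:normfacts} and the definition of $\phi$.
\end{proof}

\begin{lem}[Expansion along the true process]\label{lem:expansion}
Almost surely,
\[
y_{t_{k+1}}=y_{t_k}+\sum_{\alpha\in\A'}I_\alpha[f_\alpha(t_k,y_{t_k})]
+\sum_{\beta\in\B}I_\beta[f_\beta(\cdot,y_\cdot)]
+\sum_{\alpha\in\A}I_{0\alpha}[Df_\alpha(\cdot,y_\cdot)\,r].
\]
For $t\in[t_k,t_{k+1}]$, $\beta\in\A\cup\B$ and $\alpha\in\A$, the integrands satisfy
\begin{equation}\label{eq:integrands}
\|f_\beta(t,y_t)\|\le L_k(1+m_k),\qquad \|Df_\alpha(t,y_t)\,r_t\|\le L_k^3\,\varepsilon .
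\end{equation}
\end{lem}

\begin{proof}
The first bound is linear growth. For the second, $Df_\alpha$ has operator norm at most $L_k$, and $\|r_t\|\le L_k^2\varepsilon$ by \eqref{eq:L} and Assumption~\ref{a:score}. In particular, all integrals below exist. For $\alpha\in\A$, It\^o's formula applied to \eqref{eq:true} gives
\[
f_\alpha(t,y_t)=f_\alpha(t_k,y_{t_k})+\sum_{j=0}^dI_{(j)}[f_{j\alpha}(\cdot,y_\cdot)]_t+I_{(0)}[Df_\alpha(\cdot,y_\cdot)\,r]_t .
\]
Apply $I_\alpha$ and sum over $\alpha\in\A$. By \eqref{eq:tree},
\[
\sum_{\alpha\in\A}I_\alpha[f_\alpha(\cdot,y_\cdot)]
=\sum_{\alpha\in\A}I_\alpha[f_\alpha(t_k,y_{t_k})]
+\sum_{\beta\in\A'\cup\B}I_\beta[f_\beta(\cdot,y_\cdot)]
+\sum_{\alpha\in\A}I_{0\alpha}[Df_\alpha(\cdot,y_\cdot)\,r].
\]
The terms $I_\beta[f_\beta(\cdot,y_\cdot)]$ with $\beta\in\A'$ occur on both sides and cancel. The index $\nu$ contributes $y_{t_{k+1}}$ on the left and $y_{t_k}$ to the first sum on the right.
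\end{proof}

\begin{lem}[One-step recursion]\label{lem:step}
Let $\kappa_k\in\R$ satisfy $\langle\mu(t_k,x)-\mu(t_k,x'),x-x'\rangle\le\kappa_k|x-x'|^2$ for all $x,x'$. Then, for every $\rho>0$,
\[
a_{k+1}^2\le e^{\omega_kh}a_k^2+(2+\rho^{-1})\,h\,\eta_k^2,
\]
where
\[
\omega_k:=2\kappa_k+\rho+3cL_k^2h,\qquad
\eta_k:=(\#\A+\#\B)\Big(\big(\sqrt{C_k}+L_k(1+m_k)\big)h^\gamma+L_k^3\varepsilon\Big).
\]
\end{lem}

\begin{proof}
By induction on $k$ we may assume $a_k<\infty$. Put $\delta_\alpha=f_\alpha(t_k,y_{t_k})-f_\alpha(t_k,\bar y_k)$, so that $\|\delta_\alpha\|\le L_ka_k$. Subtracting the scheme from the expansion of Lemma~\ref{lem:expansion} gives $z_{k+1}=z_k+D_k+\xi_k$, with
\begin{align*}
D_k&=\sum_{\alpha\in\A'}I_\alpha[\delta_\alpha],\\
\xi_k&=\sum_{\alpha\in\A'}I_\alpha[f_\alpha(t_k,\bar y_k)-g_{\alpha,k}]-R_k^M-R_k^D
+\sum_{\beta\in\B}I_\beta[f_\beta(\cdot,y_\cdot)]
+\sum_{\alpha\in\A}I_{0\alpha}[Df_\alpha(\cdot,y_\cdot)\,r].
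\end{align*}

\emph{The term $\xi_k$.} We bound each summand in the norm $\|\cdot\|_{(k)}$. Each term of the first sum is at most $\sqrt{C_k}\,h^\gamma$ by Lemma~\ref{lem:integrals} and Definition~\ref{def:igss}. The same bound holds for $R_k^M$ and for $R_k^D$ by \eqref{eq:normfacts}. By Lemma~\ref{lem:integrals}, \eqref{eq:phi} and \eqref{eq:integrands}, each term of the second sum is at most $L_k(1+m_k)h^\gamma$, and each term of the third is at most $L_k^3\varepsilon$. Hence $\|\xi_k\|_{(k)}\le\eta_k$. Since $z_k$ is $\F_{t_k}$-measurable, this yields
\begin{equation}\label{eq:xi}
\|\xi_k\|^2\le h\eta_k^2,\qquad \E\langle z_k,\xi_k\rangle=\E\langle z_k,\E_k\xi_k\rangle\le h\,a_k\eta_k .
\end{equation}

\emph{The term $D_k$.} The noise is additive, so $\delta_{(j)}=0$ for $1\le j\le d$. All other $\alpha\in\A'$ have $l(\alpha)+n(\alpha)\ge2$. Lemma~\ref{lem:integrals} and the Cauchy--Schwarz inequality therefore give
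\begin{equation}\label{eq:D}
\|D_k\|^2\le\#\A'\sum_{\alpha\in\A'}\|I_\alpha[\delta_\alpha]\|^2\le cL_k^2h^2a_k^2 .
\end{equation}
Stochastic indices do not contribute to $\E\langle z_k,D_k\rangle$, because their integrals are centered given $\F_{t_k}$. For each length $l$ there is just one deterministic index, and for it $I_\alpha[\delta_\alpha]=h^l\delta_\alpha/l!$. Using $f_{(0)}=\mu$ for $l=1$ and the Lipschitz bound for $l\ge2$, we obtain
\begin{equation}\label{eq:cross}
\E\langle z_k,D_k\rangle\le\kappa_kh\,a_k^2+L_ka_k^2\sum_{l\ge2}\frac{h^l}{l!}\le(\kappa_kh+L_kh^2)\,a_k^2 .
\end{equation}

\emph{Squaring.} By \eqref{eq:xi}--\eqref{eq:cross},
\begin{align*}
a_{k+1}^2&\le a_k^2+2\E\langle z_k,D_k\rangle+2\E\langle z_k,\xi_k\rangle+2\|D_k\|^2+2\|\xi_k\|^2\\
&\le\big(1+2\kappa_kh+(2L_k+2cL_k^2)h^2\big)a_k^2+2h\,a_k\eta_k+2h\eta_k^2 .
\end{align*}
Now use $2L_k\le cL_k^2$, then $2a_k\eta_k\le\rho a_k^2+\rho^{-1}\eta_k^2$, and finally $1+\omega_kh\le e^{\omega_kh}$.
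\end{proof}

Iterating Lemma~\ref{lem:step} and inserting \eqref{eq:ends} gives
\begin{equation}\label{eq:master}
\W(\Law(\bar y_K),p_0)^2\le\exp\Big(h\sum_{j=0}^{K-1}\omega_j\Big)\Binit(T)^2
+(2+\rho^{-1})\sum_{k=0}^{K-1}h\exp\Big(h\sum_{j=k+1}^{K-1}\omega_j\Big)\eta_k^2 .
\end{equation}

\subsection{General Case}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
Take $\kappa_k=L$ and $\rho=1$. Then $\omega_k\le\omega:=2L+1+3cL^2\le\Poly(T)$, and \eqref{eq:master} gives
\[
\W(\Law(\bar y_K),p_0)^2\le e^{\omega T}\big(\Binit(T)^2+3T\max_k\eta_k^2\big).
\]
By \eqref{eq:moments} and the bounds on $L$ and $C_k$, we have $\max_k\eta_k=\mathcal O\big(e^{\Poly(T)}(h^\gamma+\varepsilon)\big)$. Take square roots.
\end{proof}

\subsection{Dissipative Case}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:diss}}]
Take $\kappa_k=-\lambda$ and $\rho=\lambda/4$. For $h\le h_*$ we have $3cL_k^2h\le3\lambda/4$, so $\omega_k\le-\lambda$. Then \eqref{eq:master} gives
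\begin{equation}\label{eq:contract}
\W(\Law(\bar y_K),p_0)^2\le e^{-\lambda T}\Binit(T)^2+\Big(2+\frac4\lambda\Big)\sum_{k=0}^{K-1}h\,e^{-\lambda\tau_{k+1}}\eta_k^2 .
\end{equation}
The sum is at most $T\max_k\eta_k^2$, and now $\max_k\eta_k\le\Poly(T)(h^\gamma+\varepsilon)$. Take square roots.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:uniform}}]
Keep $\rho=\lambda/4$, and keep $\kappa_k=-\lambda$ on the steps with $\tau_k\ge\tau_*$. The other steps have total length at most $\tau_*$. On them $L_k\le L_*$ for some $L_*$ independent of $T$, and we take $\kappa_k=L_*$. Hence \eqref{eq:contract} holds with its right-hand side multiplied by $e^{2(L_*+\lambda)\tau_*}$.

By \eqref{eq:moments} and the hypotheses, $\eta_k\le C(1+\tau_k)^p(h^\gamma+\varepsilon)$ with $C$ and $p$ independent of $T$. For $\tau\in[\tau_{k+1},\tau_k]$ we have $\tau_{k+1}\ge\tau-1$ and $\tau_k\le\tau+1$. Therefore
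\[
\sum_{k=0}^{K-1}h\,e^{-\lambda\tau_{k+1}}(1+\tau_k)^{2p}\le\int_0^\infty e^{-\lambda(\tau-1)}(2+\tau)^{2p}\dd\tau ,
\]
which is finite and independent of $T$ and $h$.
\end{proof}

\end{document}
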